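# Social Distancing on Known Tree-Like Networks: A Sharp Elasticity Threshold for Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the isolation game for an SIR epidemic when the contact network is public and the losses from infection are private. Initial infections are independent, with probabilities bounded below. Transmission probabilities are bounded away from 0 and 1, and losses have continuous positive densities. Suppose that the elasticity of every loss distribution is at most $\sqrt2$. We show that the equilibrium is then unique on every locally finite forest. In any equilibrium of any network, an individual whose neighborhood of radius $k$ is a tree behaves in a way determined by that neighborhood, up to an error exponentially small in $k$. No bound on the degrees is needed, and asymptotic uniqueness on the configuration model follows. The constant is sharp: every loss distribution whose elasticity somewhere exceeds $\sqrt2$ yields two equilibria on some infinite tree of bounded degree. If short cycles are allowed, every loss distribution yields multiple equilibria on some finite network.

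## 1. Introduction

A person deciding whether to isolate usually knows something about her contacts. The risk they pose depends on their own decisions, which depend on their contacts, and so on through the population. It is not clear that this chain of anticipations has a single solution, or that distant parts of the network can be ignored.

Amini and Minca [2] analyze a distancing game on the configuration model in which nobody observes the graph. Individuals then react to a single number, the network immunity. In the isolation version of their game, the asymptotic equilibrium is unique whatever the shape of the loss distribution. We keep losses private and make the graph public. For which loss distributions is the equilibrium still unique, and determined locally?

The answer depends on the *elasticity* $E$ of the loss distribution. This is the percentage by which a person's probability of staying active falls when her risk rises by one percent. Our main result is that $E\le\sqrt2$ implies uniqueness on forests, and exponential locality wherever the network is locally a tree. The bound does not involve the degrees, the payoffs or the reproduction number. One consequence is that, under this condition, publishing a large random regular graph of identical individuals leaves the equilibrium of [2] asymptotically unchanged.

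Our second set of results shows that both hypotheses are needed. Locality on trees fails for every loss distribution whose elasticity somewhere exceeds $\sqrt2$. On graphs with short cycles, no condition on the loss distribution gives uniqueness, even among identical individuals.

The constant comes from a hub with many neighbors. Suppose that these neighbors import infection from outside, but are themselves threatened mainly by the hub, and that $E>1$. If the hub's risk rises by one percent, it withdraws so much that its probability of infection *falls* by $E-1$ percent. Its neighbors become more active by $E(E-1)$ percent, which raises its risk again. An outside disturbance therefore leaves the hub with reversed sign and with gain
$$\frac{E-1}{1-E(E-1)},$$
which equals one at $E=\sqrt2$. Most of our work is to prove that up to this value no tree has gain above one.

**Related literature.** Protection games on unobserved random graphs go back at least to Lelarge and Bolot [10]. On known graphs, Aspnes, Chang and Yampolskiy [4] study inoculation with complete information. The closest model to ours is that of Acemoglu, Malekian and Ozdaglar [1], whose convex protection costs play the role of our loss distributions. They prove underinvestment on symmetric or locally tree-like networks when costs are sufficiently convex. The idea of combining tree structure with a limit on behavioral response is theirs, and we apply it to uniqueness and locality. For linear best responses, Bramoullé, Kranton and D'Amours [5] relate uniqueness to the lowest eigenvalue of the graph.

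Locality of equilibria on sparse graphs has recently been studied by Neuman and Tuschmann [11] and by Cirant and Redaelli [6], for stochastic games with interaction between neighbors. Amini and Wu [3] treat nondecreasing responses, assuming either contraction or agreement of the extremal iterates. Our payoffs depend on the entire graph. Our best-response map reverses order and need not be a contraction, since many individuals can be pivotal for one infection. We have not found a sharp threshold for this game in the literature.

We use the percolation description of SIR epidemics [9] and the standard message recursion on trees [8]. Bounding boundary influence uniformly over trees is familiar from spin systems [12]. The new ingredient is the invariant family of responses in Section 5.

**Outline.** Section 2 describes the epidemic. Section 3 introduces the game and states the results. Section 4 derives them using a linear response bound, which is proved in Section 5.

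## 2. Epidemics on a known network

### 2.1 Heterogeneous SIR epidemics with isolation

Let $G$ be a locally finite graph with countable vertex set $V$. Three kinds of events occur, all independently.

- Individual $v$ is initially infected (a *seed*) with probability $\varepsilon_v$.
- She is *active* with probability $\gamma_v$, and otherwise isolates.
- For adjacent $u,v$, the arc $(u,v)$ is *open* with probability $p_{uv}$.

An infected individual infects every active neighbor to which she has an open arc. Seeds transmit whether or not they are active. In [2] the transmission probability $p_{uv}=1-e^{-\beta_{t_v}}$ depends only on the type of the receiver, and the letter $\gamma$ denotes our $1-\gamma$. We assume throughout:

$(C_1)$ There is $\varepsilon>0$ such that $\varepsilon\le\varepsilon_v<1$ and $\varepsilon\le p_{uv}\le1-\varepsilon$ for all vertices and arcs.

The *exposure* $r_v(\gamma)$ is the probability that $v$ is eventually infected, given that she is active and not a seed. It does not depend on $\gamma_v$. Isolated vertices have no exposure and affect nobody, so we disregard them. Then $r_v\ge\varepsilon^2$.

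### 2.2 Exposure on balls and trees

Let $B=B_k(o)$, with $k\ge1$, be the network induced on the vertices within distance $k$ of $o$. Write $r^B$ for exposures computed in $B$. If $w$ is at distance $l\le k$ from $o$, then
$$0\le r_w(\gamma)-r_w^B(\gamma)\le(1-\varepsilon)^{k-l}.\tag{2.1}$$

To see this, let $D_w$ be the set of $u\ne w$ from which an open path with active interior vertices leads to $w$. This set is independent of the seeds, and $r_w$ is the probability that it contains one. Define $D_w^B\subseteq D_w$ likewise in $B$. If the two sets differ, some such path leaves $B$. Its final portion inside $B$ then supplies at least $k-l$ elements of $D_w^B$, and the probability that none of them is a seed is at most $(1-\varepsilon)^{k-l}$.

If $G$ is a tree, let $z_{uv}$ be the probability that $(u,v)$ is open and $u$ is infected in $G-v$. Independence of the branches gives
$$z_{uv}=p_{uv}\Big[\varepsilon_u+(1-\varepsilon_u)\gamma_u\Big(1-\prod_{j\sim u,\,j\ne v}(1-z_{ju})\Big)\Big],\qquad r_u=1-\prod_{j\sim u}(1-z_{ju}).\tag{2.2}$$

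## 3. Equilibrium social distancing

### 3.1 The model

A susceptible individual $v$ receives a payoff $\pi_v>0$ if she is active and zero if she isolates. Infection costs her $\ell_v$. The fatality probability is constant and is absorbed into this loss. The losses are independent, with distribution functions $F_v$, and we always assume:

$(C_2)$ Each $F_v$ is a distribution on $(0,\infty)$ with a continuous positive density.

Each individual privately knows her loss and her initial state. The graph and all parameters are common knowledge. Her best response is to stay active when $\ell_vr_v<\pi_v$. A Bayesian Nash *equilibrium* is therefore a solution of
$$\gamma_v=F_v\big(\pi_v/r_v(\gamma)\big),\qquad v\in V.\tag{3.1}$$
By (2.1), $r_v$ is continuous in the product topology, so an equilibrium exists by the Schauder–Tychonoff theorem.

The elasticity of $F_v$ is $E_v(\ell)=\ell F_v'(\ell)/F_v(\ell)$. Our main assumption is:

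$(A)$ $E_v(\ell)\le\sqrt2$ for all $v$ and all $\ell>0$.

It holds for every nonincreasing density, including the half-normal density used in [2]. For Weibull and gamma losses, it holds exactly when the shape parameter is at most $\sqrt2$.

### 3.2 Uniqueness and locality

**Theorem 3.1.** *Under $(C_1)$, $(C_2)$ and $(A)$, the game on any locally finite forest has exactly one equilibrium.*

**Theorem 3.2.** *Assume $(C_1)$, $(C_2)$ and $(A)$. Let $\gamma$ be any equilibrium on any locally finite network. Suppose that $B=B_k(o)$ is a tree, and let $\gamma^B$ be the equilibrium of the game played on $B$ alone. Then*
$$\max\left\{\Big|\log\frac{\gamma_o}{\gamma_o^B}\Big|,\ \Big|\log\frac{r_o(\gamma)}{r_o^B(\gamma^B)}\Big|\right\}\le\frac{50(k+1)}{\varepsilon^3}(1-\varepsilon)^k.$$

Such an individual can compute her equilibrium action approximately from her neighborhood. She need not know the rest of the network, or which equilibrium is played there.

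Suppose, in particular, that finite networks $G_n$ satisfy the assumptions with a common $\varepsilon$, and that for each $k$ a fraction $1-o(1)$ of their balls of radius $k$ are trees. Then, uniformly over pairs of equilibria $\gamma,\gamma'$,
$$\frac1{|V_n|}\sum_{v\in V_n}|\gamma_v-\gamma'_v|\longrightarrow0.\tag{3.2}$$

### 3.3 Random networks with fixed degrees

Let $G_n$ be a configuration model with finitely many types, whose realization is public. Let $F_v$ and $\varepsilon_v$ depend on the type $t_v$, let $p_{uv}$ depend on $(t_u,t_v)$, and let $\pi_v$ depend on type and degree. Assume that the empirical law of (type, degree) converges to a law $\mu$. Assume also that the mean degree converges to that of $\mu$, which is finite and positive.

Let $(\mathcal T,o)$ be the associated Galton–Watson tree. Its root has law $\mu$, and its other vertices have the degree-biased law.

**Corollary 3.3.** *Assume $(C_1)$, $(C_2)$ and $(A)$. For any equilibria $\gamma^n$ of $G_n$, and any function $h(t,\gamma,r)$ continuous in $(\gamma,r)\in[0,1]^2$,*
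$$\frac1n\sum_v h\big(t_v,\gamma_v^n,r_v(\gamma^n)\big)\xrightarrow{p}\mathbb E\,h\big(t_o,\gamma_o^{\mathcal T},r_o(\gamma^{\mathcal T})\big),$$
*where $\gamma^{\mathcal T}$ is the unique equilibrium on $\mathcal T$. Suppose there is one type, with degree $d$, seed probability $\alpha_I$ and transmission probability $p$. Then $\gamma^{\mathcal T}$ is the constant $\gamma$ that solves*
$$x=(1-\alpha_I)\big[1-\gamma+\gamma(1-p+px)^{d-1}\big],\qquad \gamma=F\Big(\frac{\pi}{1-(1-p+px)^d}\Big).$$

These are the equations of [2, Section 3.4], with constant fatality and no initially removed individuals.

### 3.4 Multiple equilibria

In the next two theorems, all individuals have the same loss distribution $F$, which satisfies $(C_2)$ and has elasticity $E(\cdot)$.

**Theorem 3.4.** *Suppose that $E(\ell)>\sqrt2$ for some $\ell$.*

*(i) Some infinite tree of bounded degree has at least two equilibria. It has three types of individuals, and transmission probabilities depend only on the type of the receiver.*

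*(ii) Property (3.2) fails for some sequence of finite networks with bounded degrees and girth tending to infinity. There are three fixed types, and transmission probabilities depend on the ordered pair of types.*

*(iii) If $E(\ell)>3/2$ for some $\ell$, then (ii) holds with transmission probabilities that depend only on the type of the receiver.*

By (i), the constant in Theorems 3.1 and 3.2 cannot be increased, even in the transmission model of [2].

Locality also fails among finite trees. Cut the tree at depth $k+1$, and give each new leaf $u$, with parent $v$, the seed probability $z_{uv}/p_{uv}$. By (2.2), the exposures in $B_k(o)$ do not change. The two equilibria thus give two finite trees that agree on $B_k(o)$, with activities at a suitable root $o$ that differ by an amount independent of $k$.

**Theorem 3.5.** *For every $F$ satisfying $(C_2)$, some finite network with a common payoff, a common seed probability and a common transmission probability has at least two equilibria.*

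## 4. Proofs

### 4.1 Proof of Theorems 3.1 and 3.2

On a finite tree, define $\Pi:(0,1)^V\to(0,\infty)^V$ by
$$\Pi_v(\gamma)=r_v(\gamma)F_v^{-1}(\gamma_v).$$
Equation (3.1) says that $\Pi(\gamma)=\pi$. We write $d$ for the derivative in an arbitrary direction at an arbitrary $\gamma\in(0,1)^V$. The following bound is proved in Section 5.

**Theorem 4.1.** *On a finite tree satisfying $(C_1)$, $(C_2)$ and $(A)$, every vertex $o$ satisfies*
$$|d\log r_o|\le\frac{31}{\varepsilon}\sum_{l\ge0}(1-\varepsilon)^l\max_{\operatorname{dist}(o,w)=l}|d\log\Pi_w|.$$

If $d\Pi=0$, the bound gives $dr=0$, and hence $d\gamma=0$. So the Jacobian of $\Pi$ is nonsingular. The map is proper because $\varepsilon^2\le r_v\le1$. By Hadamard's theorem, a proper $C^1$ map of $\mathbb R^V$ to itself with nonsingular Jacobian is a diffeomorphism. After coordinatewise changes of variables, this applies to $\Pi$. Theorem 3.1 follows for finite forests.

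Now take $\gamma$ and $B$ as in Theorem 3.2. The restriction of $\gamma$ to $B$ is the equilibrium of $B$ for the payoffs $\pi'_w=\pi_wr_w^B(\gamma)/r_w(\gamma)$. By (2.1),
$$|\log(\pi'_w/\pi_w)|\le\varepsilon^{-2}(1-\varepsilon)^{k-l}\qquad\text{when }\operatorname{dist}(o,w)=l.$$
Integrate Theorem 4.1 along the preimage of the segment from $\log\pi$ to $\log\pi'$, and apply (2.1) once more at $o$. This gives
$$\Big|\log\frac{r_o(\gamma)}{r_o^B(\gamma^B)}\Big|\le\frac{32(k+1)}{\varepsilon^3}(1-\varepsilon)^k.$$
By (3.1) and $(A)$, the bound for $\gamma_o$ is at most $\sqrt2$ times this. Theorem 3.2 follows. Letting $k\to\infty$ proves Theorem 3.1 for infinite forests. ∎

### 4.2 Proof of Corollary 3.3

Mark each vertex with its type and degree. For fixed $k$, the empirical law of the marked balls of radius $k$ in $G_n$ converges in probability to the law of the corresponding ball of $\mathcal T$. This is the local convergence of the configuration model [7, Chapter 4], with the marks carried along the exploration.

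By Theorem 3.2, whenever the ball around $v$ is a tree, $(\gamma_v,r_v)$ is uniformly close to a function of that marked ball. This holds both in $G_n$ and in $\mathcal T$. Let $n\to\infty$ and then $k\to\infty$.

On the regular tree with one type, uniqueness forces the equilibrium to be constant. Substituting $z_{uv}=p(1-x)$ in (2.2) and (3.1) gives the stated equations. ∎

### 4.3 Proof of Theorem 3.4

Since $F$ is bounded, its elasticity is below one somewhere. By continuity, we can choose $\ell_0$ with $E:=E(\ell_0)\in(\sqrt2,2)$. Put $\gamma_0=F(\ell_0)$, and choose $r_0>0$ so small that
$$\alpha:=\frac{r_0}{-(1-r_0)\log(1-r_0)}\in(1,E^2-1).$$
Set $\lambda=-\log(1-r_0)/(\gamma_0^2r_0)$.

**The trees.** The three types are hubs, spokes and gates, with payoffs $\ell_0r_0$, $\ell_0\gamma_0r_0/2$ and $1$. Each vertex also has a color $i\in\{1,2\}$, which affects no parameter. Write $i'=3-i$. For large $K$ and $j\in\{1,K\}$, define the tree $\mathcal T_{K,j}$ as follows.

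- A hub of color $i$ is adjacent to $K$ spokes of color $i$ and $j$ gates of color $i'$.
- A spoke of color $i$ is adjacent to one hub and one gate, both of color $i$.
- A gate of color $i$ is adjacent to one spoke of color $i$ and one hub of color $i'$.

All seed probabilities are $K^{-2}$. The transmission probability is $4\lambda/K$ into a gate, $1/(2j)$ from a gate to a hub, and $1/2$ otherwise. For $j=1$ it depends only on the receiver.

**The limit as $K\to\infty$.** Consider profiles $(\gamma_{h,i},\gamma_{s,i},\gamma_{g,i})_{i=1,2}\in[0,1]^6$ that are constant on the six classes. Their exposures are also constant on classes. The hub exposures converge to the largest solution of
$$r_i=1-\exp\big(-\lambda\gamma_{s,i}\gamma_{g,i}\gamma_{h,i'}r_{i'}\big),\qquad i=1,2.\tag{4.1}$$

Indeed, the gates adjacent to a hub contribute $O(1/K)$ in total to its exposure, so by (2.2) every limit point solves (4.1). Conversely, the active hubs reached backwards along spoke–gate–hub routes form a branching process. Its offspring laws are $\mathrm{Bin}(K,\lambda\gamma_{s,i}\gamma_{g,i}\gamma_{h,i'}/K)$. If it survives, it almost surely contains a seed, and its survival probability converges to the largest solution of (4.1).

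The spoke exposures converge to $\gamma_{h,i}r_i/2$, and the gate exposures to zero. These arguments apply along every convergent sequence of profiles. Hence the best-response maps converge uniformly on $[0,1]^6$ to a continuous map $\mathcal B$, whose gate coordinates equal one.

**The index.** The profile $\gamma^*$ with gate activities one and all other activities $\gamma_0$ is a fixed point of $\mathcal B$, with $r_1=r_2=r_0$. Since the gate coordinates of $\mathcal B$ are constant, its fixed-point index can be computed in the other four coordinates. Write $x=d\log\gamma$ and $R_i=d\log r_i$. By (4.1),
$$\alpha R_i=x_{s,i}+x_{h,i'}+R_{i'}.$$
The logarithmic derivative of the spoke exposure is $x_{h,i}+R_i$.

Split perturbations into even and odd parts under the exchange of colors, indexed by $\varsigma=\pm1$. In logarithmic coordinates, the corresponding block of $I-D\mathcal B$ has determinant
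$$\det\left[I+\frac{E}{\alpha-\varsigma}\begin{pmatrix}\varsigma&1\\ \alpha&1\end{pmatrix}\right]=\frac{\alpha-\varsigma+(1+\varsigma)E-E^2}{\alpha-\varsigma}.$$
This is positive for $\varsigma=1$, because $E<2$. It is negative for $\varsigma=-1$, because $E^2>\alpha+1$. So $\gamma^*$ is an isolated fixed point of index $-1$.

A continuous self-map of the cube has total index $+1$. Hence there is $\eta>0$ such that every self-map sufficiently close to $\mathcal B$ has one fixed point within $\eta$ of $\gamma^*$, and another at distance at least $2\eta$. Taking $j=1$ and $K$ large proves (i).

**Finite networks.** Let $H$ consist of two hubs, one of each color, joined by $K$ hub–spoke–gate–hub paths in each direction. Its universal cover is $\mathcal T_{K,K}$, and its class-preserving automorphisms act transitively on each class.

Let $G_n$ be the finite cover of $H$ given by the intersection of all subgroups of $\pi_1(H)$ of index at most $n$. Free groups are residually finite, so the girth of $G_n$ tends to infinity. The subgroup is characteristic, so automorphisms of $H$ lift and the deck group is transitive on fibers. Thus profiles constant on classes again have exposures constant on classes.

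For fixed large $K$, these exposures converge uniformly to those of $\mathcal T_{K,K}$, by (2.1). So for large $n$, $G_n$ has two equilibria that differ by a fixed amount on some class. Each class is a fixed positive fraction of the population, which proves (ii).

For (iii), choose $\ell_0$ with $E>3/2$, drop the colors, and let $H$ be one hub with $K$ cycles hub–spoke–gate–spoke–hub. Use transmission probability $4\lambda/K$ into gates and $1/2$ elsewhere, now with $\lambda=-\log(1-r_0)/(\gamma_0^3r_0)$. Equation (4.1) becomes $r=1-\exp(-\lambda\gamma_s^2\gamma_g\gamma_hr)$, and the determinant at $\gamma^*$ is
$$\det\left[I+\frac{E}{\alpha-1}\begin{pmatrix}1&2\\ \alpha&2\end{pmatrix}\right]=\frac{\alpha-1+3E-2E^2}{\alpha-1}.$$
This is negative when $r_0$ is small. The rest of the argument is unchanged. ∎

### 4.4 Proof of Theorem 3.5

Choose $\pi$ with $E(\pi)<1$, and let $g(r)=F(\pi/r)$. There is $a\in(0,1)$ such that $rg(r)$ is strictly increasing on $[a,1]$. Put
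$$r_2=2a-a^2,\qquad r_1=a+a(1-a)g(r_2),\qquad y_i=g\big(r_ig(r_i)\big).$$
Then $a<r_1<r_2$, so $y_1>y_2$. Let $y=(y_1+y_2)/2$, and fix $0<\eta<(y_1-y_2)/2$.

For $i=1,2$, take $\lceil y^{-L}\rceil$ disjoint paths of $L$ vertices, called $i$-paths. Join a set $S_i$ of $m$ further vertices to the first vertex of every $i$-path. Join one more vertex $c_i$ to all vertices of the $i$-paths and to the last vertex of every $i'$-path.

Let the seed probability be $1-(1-a)^{1/m}$ and the transmission probability $1-m^{-2}$. We let $m\to\infty$ and then $L\to\infty$. With probability tending to one, all arcs are open and all seeds lie in $S_1\cup S_2$. Each $S_i$ contains a seed with probability $a$, independently.

Call a path vertex *central* if it is at distance at least $\sqrt L$ from both ends of its path. For small $\eta_1,\eta_2>0$, let $\mathcal K$ be the box of profiles such that:

- all activities are at least $g(1)$;
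- all path activities are at most $\bar y:=g(ag(1)/2)<1$;
- $|\gamma_{c_i}-g(r_i)|\le\eta_i$;
- central vertices of $i$-paths have activity within $\eta$ of $y_i$.

The following estimates are uniform on $\mathcal K$. Let $O_i$ be the event that some $i$-path is entirely active. The choice of the number of paths gives $\mathbb P(O_1)\to1$ and $\mathbb P(O_2)\to0$. With probability tending to one, each side has an active first vertex and an active last vertex.

Outside a negligible event, an active $c_i$ is therefore infected in exactly two situations. Either $S_i$ contains a seed, or $S_{i'}$ contains one and the infection crosses through $c_{i'}$ or along an active path. Thus
$$r_{c_i}=a+a(1-a)\,\mathbb P\big(O_{i'}\cup\{c_{i'}\text{ active}\}\big)+o(1).$$
So $r_{c_2}=r_2+o(1)$ and $r_{c_1}=r_1+O(\eta_2)+o(1)$.

The formula for $r_{c_i}$ is unaffected by deleting one path. Hence each vertex $w$ of an $i$-path has $r_w\ge\gamma_{c_i}r_{c_i}-o(1)\ge ag(1)/2$. If $w$ is central, a route from $S_1\cup S_2$ to $w$ that avoids $c_i$ requires an active stretch of length $\sqrt L-1$ next to $w$. This has probability at most $2\bar y^{\sqrt L-1}$, so $r_w=\gamma_{c_i}r_{c_i}+o(1)$.

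Choose $\eta_1$ small relative to $\eta$, and $\eta_2$ small relative to $\eta_1$. For large $L$ and then large $m$, the best-response map sends $\mathcal K$ into itself. Brouwer's theorem gives an equilibrium in $\mathcal K$. Exchanging the two sides gives a second equilibrium, with different activities at the central vertices. ∎

## 5. Linear response on trees

We now prove Theorem 4.1. Throughout this section,
$$\rho=1+\sqrt2,\qquad c=2-\sqrt2,$$
so that $1/\rho=1-c=\sqrt2-1$ and $\sqrt2/\rho=c$.

### 5.1 The linearized equations

Define
$$m_{uv}=\frac{z_{uv}}{1-z_{uv}},\qquad N_u=\prod_{j\sim u}(1+m_{ju})-1,\qquad N_{uv}=\prod_{j\sim u,\,j\ne v}(1+m_{ju})-1,$$
and
$$b_{uv}=\frac{m_{vu}}{N_u},\qquad\omega_{uv}=\frac{N_{uv}}{N_u},\qquad\chi_{uv}=1-\frac{p_{uv}\varepsilon_u}{z_{uv}}.$$
Expanding the products and using $z_{uv}\le p_{uv}$, we get
$$\sum_{j\sim u,\,j\ne v}b_{uj}\le\omega_{uv}\le1-b_{uv},\qquad0\le\chi_{uv}\le1-\varepsilon.\tag{5.1}$$

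By (2.2), $1-z_{uv}\ge1-z_{uv}/p_{uv}\ge(1-\varepsilon_u)\gamma_u/(1+N_{uv})$. If $u$ is not a leaf, it follows that
$$\frac{\chi_{uv}m_{uv}}{N_{uv}}=\frac{p_{uv}(1-\varepsilon_u)\gamma_u}{(1+N_{uv})(1-z_{uv})}\le p_{uv}.$$
Multiplying the bounds for the two directions of an edge between non-leaves gives
$$\chi_{uv}\chi_{vu}\frac{b_{uv}}{\omega_{uv}}\le(1-\varepsilon)\frac{\omega_{vu}}{b_{vu}}.\tag{5.2}$$

Let $\delta_{uv}=d\log z_{uv}$ and $R_u=d\log r_u$. Let $E_u$ be the elasticity at $F_u^{-1}(\gamma_u)$, and put $f_u=E_u\,d\log\Pi_u$. Then $d\log\gamma_u=f_u-E_uR_u$. Differentiating (2.2) gives $R_u=\sum_{j\sim u}b_{uj}\delta_{ju}$. If $u$ is a leaf, then $\delta_{uv}=0$. Otherwise
$$\delta_{uv}=\chi_{uv}(\psi_{uv}+f_u),\qquad\psi_{uv}:=\frac{R_u-b_{uv}\delta_{vu}}{\omega_{uv}}-E_uR_u.\tag{5.3}$$

### 5.2 Admissible responses

We will show that a branch answers an incoming perturbation $\delta$ with an outgoing perturbation $\varphi-s\delta$. The next definition limits the size of $\varphi$ in terms of the slope $s$.

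For $L>0$ and $\Lambda\ge0$, call $(\varphi,s)$ *$(L,\Lambda)$-admissible* if its *margin* $T=1-\min(L,\rho)s$ satisfies
$$0\le s\le\sqrt2,\qquad|1-Ls|\le T,\qquad|\varphi|\le\Lambda T.$$

The first lemma carries admissibility across an edge, and the second carries it through a vertex.

**Lemma 5.1.** *Let $(\varphi,s)$ be $(L,\Lambda)$-admissible with margin $T$. Let $L'>0$ and $0\le\nu\le1-\varepsilon$, with $\nu L'\le(1-\varepsilon)L$. Then $(\varphi,\nu s)$ is $(L',\Lambda)$-admissible with margin $T'\ge\max(T,\varepsilon)$.*

*Proof.* We have $1-T'\le(1-\varepsilon)(1-T)$ and $0\le T\le1$, which gives the bound on $T'$. Also $1-L'\nu s\le T'$ by definition, and $L'\nu s-1\le Ls-1\le T\le T'$. ∎

**Lemma 5.2.** *Let $0\le E\le\sqrt2$. On a finite index set with at least two elements, let $b_i>0$ and $\sum_{j\ne i}b_j\le\omega_i\le1-b_i$. For real numbers $\delta_i$, put*
$$R=\sum_ib_i\delta_i,\qquad\psi_i=\frac{R-b_i\delta_i}{\omega_i}-ER.$$
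*Call $j$ controlled if $\delta_j=\varphi_j-s_j\psi_j$ for a $(b_j/\omega_j,\Lambda)$-admissible pair $(\varphi_j,s_j)$ with positive margin.*

*(a) If all indices are controlled, then $|R|\le9\Lambda$.*

*(b) If all indices other than a distinguished index $0$ are controlled, then $\psi_0=\varphi-s\delta_0$ for an $(\omega_0/b_0,\Lambda)$-admissible pair $(\varphi,s)$.*

*Proof.* In (b), put $a=b_0$ and $\omega=\omega_0$, and let $j$ range over the other indices. In (a), put $a=\delta_0=0$ and $\omega=1$, and let $j$ range over all indices. Write $e=1-E\omega$, $e_j=1-E\omega_j$ and $\tau_j=s_jb_j/\omega_j$. Then
$$(1-\tau_j)b_j\delta_j=b_j\varphi_j-\tau_je_jR.\tag{5.4}$$
Call $j$ *heavy* if $b_j>\rho\omega_j$, and *light* otherwise. Since $\omega_j\ge b_i$ for $i\ne j$, at most one index is heavy.

**Step 1: light indices.** The margin of a light index is $1-\tau_j>0$. Put $g_j=\tau_j/(1-\tau_j)$, $y=\sum_{\rm light}b_j$ and $C=\sum_{\rm light}g_je_j$. By (5.4),
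$$\sum_{\rm light}b_j\delta_j=\Phi-CR,\qquad\text{where }|\Phi|\le\Lambda y.$$

If $e_j<0$, then $\omega_j>1/\sqrt2$, and hence $\omega_j>\sqrt2b_j$. Using $s_j\le\sqrt2$ and $\omega_j+cb_j\le1$, we get
$$g_j\le\frac{\sqrt2b_j}{\omega_j-\sqrt2b_j},\qquad-e_j\le\sqrt2\omega_j-1\le(\sqrt2-1)(\omega_j-\sqrt2b_j).$$
So $g_je_j\ge-cb_j$. Negative $e_j$ occur only when $E>1$. Therefore
$$C\ge-cy\qquad\text{and}\qquad C\ge-Ey.\tag{5.5}$$

**Step 2: solving for $R$.** If there is a heavy index $h$, write $b=b_h$, $w=\omega_h$, $\sigma=s_h$ and $\tau=\tau_h$. Otherwise put $b=\sigma=\tau=\varphi_h=0$. In both cases let $T=1-\rho\sigma$. Then
$$0\le\sigma<1/\rho,\qquad|1-\tau|\le T,\qquad|\varphi_h|\le\Lambda T,\qquad y+b\le\omega.$$
From (5.4), and $\tau w=\sigma b$ in the heavy case,
$$DR=(1-\tau)(a\delta_0+\Phi)+b\varphi_h,\qquad D:=1+(1-\tau)C-E\sigma b.\tag{5.6}$$

If $\tau\le1$, then (5.5) gives
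$$D\ge1-cy-\sqrt2\sigma b\ge1-c,\qquad D\ge e.\tag{5.7}$$

If $\tau>1$, put $\xi=\rho w/b<1$. The inequality $\tau-1\le T$ says that $\tau(1+\xi)\le2$, so $\tau-1\le\tau(1-\xi)/2$. A light index has $\omega_j\ge b$ and $b_j\le w$, so $\tau_j\le\sqrt2b_j/b\le\xi$. Since $y\le w$,
$$Q:=(\tau-1)\sum_{\rm light}g_j\le\frac{\tau y}{\sqrt2\,b}\le\frac\sigma{\sqrt2}.\tag{5.8}$$
As $e_j\le1$, we obtain
$$D\ge1-Q-E\sigma b\ge1-\frac{3\sigma}{\sqrt2}>\frac19.\tag{5.9}$$

Thus $D>1/9$ always, and (a) follows from (5.6).

For (b), we have $\psi_0=(eR-a\delta_0)/\omega$. Put $x=a/\omega$. By (5.6), $\psi_0=\varphi-s\delta_0$ with
$$t=\frac{e(1-\tau)}D,\qquad s=x(1-t),\qquad\varphi=\frac{e}{\omega D}\big((1-\tau)\Phi+b\varphi_h\big).$$
For $L=\omega/a$ we have $1-Ls=t$. Setting $U=|e|T/D$, we also have $|t|\le U$ and $|\varphi|\le\Lambda U$.

**Step 3: no heavy index and $e\ge0$.** Here $U=t=e/(1+C)$, which lies in $[0,1]$ by (5.7). So $s\ge0$, and the margin is at least $1-Ls=U$. It remains to show that $s\le\sqrt2$.

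This is immediate if $a\le\sqrt2\omega$. Otherwise, $\omega_j\ge a$ and $b_j\le\omega$ give $g_j\le\sqrt2b_j/(a-\sqrt2\omega)$ and $e_j\le1-Ea$. Hence
$$(a-\sqrt2\omega)C\le\sqrt2\,\omega(1-Ea)_+\le\omega(\sqrt2-Ea).$$
Rearranging gives $s=\dfrac a\omega\cdot\dfrac{C+E\omega}{1+C}\le\sqrt2$.

In the two remaining cases we prove that
$$\rho x<1\qquad\text{and}\qquad U+\rho s\le1.\tag{5.10}$$
These inequalities suffice. They give $t+\rho x(1-t)\le1$, so $t\le1$ and $0\le s\le1/\rho$. The margin is then $1-\rho s\ge U$.

**Step 4: $e<0$.** Since $a\le1-\omega$,
$$1-\rho x\ge\frac{\rho(\sqrt2\omega-1)}\omega\ge\frac{\rho|e|}\omega>0.$$
The inequality $U+\rho s\le1$ is equivalent to $|e|\big(T+\rho x(1-\tau)\big)\le D(1-\rho x)$. It therefore follows from
$$\omega(1-c-\sigma)+a(1-\tau)\le D.\tag{5.11}$$

If $\tau\le1$, the left side of (5.11) is at most $1-(c+\sigma)\omega$. This is at most $1-cy-\sqrt2\sigma b$, because $y+b\le\omega$ and $c+\sigma\ge\sqrt2\sigma$. Now apply (5.7).

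If $\tau>1$, the left side is at most $1-c-\sigma$. This is at most $1-3\sigma/\sqrt2$, because $\sigma<c/\sqrt2$. Now apply (5.9).

**Step 5: a heavy index and $e\ge0$.** From $a+y\le w$ and $\omega\ge b$, we get $x\le(w-y)/b<1/\rho$. In particular $\sigma-\tau x\ge\tau y/b$.

The inequality $U+\rho s\le1$ is now equivalent to $e\big(1-\rho x-\rho(\sigma-\tau x)\big)\le D(1-\rho x)$. It therefore follows from
$$e\,(1-\rho x-\rho\tau y/b)\le D(1-\rho x).\tag{5.12}$$

If $\tau\le1$, this holds because $D\ge e$.

If $\tau>1$, then $\sigma+Q<1$, and (5.9) gives $D\ge1-Q-E\sigma\omega\ge e(1-Q)$. By (5.8),
$$(1-Q)(1-\rho x)\ge1-\rho x-Q\ge1-\rho x-\rho\tau y/b.$$
This proves (5.12) and completes the proof. ∎

### 5.3 Proof of Theorem 4.1

Root the tree at $o$. Let $\bar f_l$ be the maximum of $|f_u|$ at depth $l$. Set $\bar f_l=\Lambda_l=0$ beyond the depth of the tree, and define
$$\Lambda_l=(1-\varepsilon)\Big(\Lambda_{l+1}+\frac{\bar f_{l+1}}\varepsilon\Big)+\frac{\sqrt2\,\bar f_l}\varepsilon.$$

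We claim that each non-leaf $u$ at depth $l\ge1$, with parent $v$, satisfies $\psi_{uv}=\varphi_u-s_u\delta_{vu}$ for an $(\omega_{uv}/b_{uv},\Lambda_l)$-admissible pair. We argue by induction from the deepest level.

Let $u$ be a non-leaf at depth $l\ge0$, and let $j$ be a child of $u$. If $j$ is a leaf, then $\delta_{ju}=0$, so $j$ is controlled with the pair $(0,0)$. Otherwise the induction hypothesis and (5.3) give
$$\delta_{ju}=\tilde\varphi-\nu s_j\psi_{uj},\qquad\nu=\chi_{ju}\chi_{uj},\qquad\tilde\varphi=\chi_{ju}(\varphi_j+f_j)-\nu s_jf_u.$$
By (5.1), (5.2) and Lemma 5.1, the pair $(\varphi_j,\nu s_j)$ is $(b_{uj}/\omega_{uj},\Lambda_{l+1})$-admissible with margin $T'\ge\varepsilon$. Hence
$$|\tilde\varphi|\le(1-\varepsilon)(\Lambda_{l+1}T'+\bar f_{l+1})+\sqrt2\,\bar f_l\le\Lambda_lT'.$$
So every child of $u$ is controlled with $\Lambda=\Lambda_l$. For $l\ge1$, Lemma 5.2(b) gives the claim.

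If $o$ is not a leaf, Lemma 5.2(a) gives $|R_o|\le9\Lambda_0$. If $o$ is a leaf with neighbor $j$, then $\delta_{oj}=0$ and $|R_o|=|\delta_{jo}|\le(1-\varepsilon)(\Lambda_1+\bar f_1)\le\Lambda_0$. Finally,
$$\Lambda_0\le\frac\rho\varepsilon\sum_l(1-\varepsilon)^l\bar f_l,\qquad|f_u|\le\sqrt2\,|d\log\Pi_u|,\qquad9\sqrt2\,\rho<31.$$
Theorem 4.1 follows. ∎

## 6. Conclusion

When the contact network is public, $\sqrt2$ is the largest elasticity bound that guarantees local equilibrium behavior on all trees. Up to this value, equilibria on the configuration model are asymptotically unique. With short cycles, no bound guarantees uniqueness.

Our sharpness result concerns locality and infinite trees, and several narrower thresholds remain open. The best constant for uniqueness on finite trees, or on the configuration model, may be larger than $\sqrt2$. For graphs of large girth with transmission depending only on the receiver, we have only placed the best constant for (3.2) in $[\sqrt2,3/2]$. We have also not treated intermediate activity levels, or a fatality rate that depends on the size of the epidemic.
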